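# The price of forgetting request sizes in node-overload protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server protects itself from overload by offloading some of its requests. When requests use random amounts of CPU, the exact state of this admission control problem lists the size of every request in service, whereas practical controllers observe only the total load. We determine how much this loss of information can cost. For Markov-modulated traffic and any convex running cost, we construct a policy with one load threshold per traffic state whose average cost is within $C\,p\mu\mathsf R/m$ of the full-information optimum. Here $p$ is the offloading penalty, $\mu$ is the service rate of one request, $\mathsf R$ and $m$ are the largest and mean request sizes, and $C$ is an absolute constant. The bound does not depend on the capacity, the running cost, the arrival rates, or how quickly these rates change. Its order cannot be improved, even for Poisson traffic and randomized policies that observe both the load and the number of requests.

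## I. Introduction

Edge servers have limited resources and face fluctuating demand. They must therefore decide, request by request, whether to serve locally or to offload. Jitani et al. [1] formulate this decision as a Markov decision process (MDP) whose state is the number of requests and the CPU load. They learn load thresholds for it by adapting the SALMUT algorithm of [2].

As noted in [1], this state is incomplete. A departing request releases the resources that it acquired, so an exact model must remember the sizes $(R_1,\dots,R_k)$ of the requests in service. To avoid this, the model in [1] draws the released amount afresh from the size distribution. This raises a question: *in the exact system, how much better can a controller do if it keeps track of the individual sizes?*

Similar reductions have a long history. In multirate loss systems with complete sharing, the stationary law of the total occupancy satisfies a one-dimensional recursion [3]. Random release is a standard simplification for resource queueing systems, and in some cases it loses no accuracy [4]. These results evaluate a fixed admission rule. For control, occupancy-based [5] and polynomial [6] approximations of the value function have been proposed and assessed numerically. In [7], a queueing network is aggregated to its total population, but the benchmark is the best aggregated policy.

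The closest guarantees come from comparing generators. This method gives logarithmic optimality gaps in the Halfin–Whitt regime [8] and universal bounds for a single-server queue, where the workload is itself Markov [9]. For general discounted MDPs with smooth transition moments, it gives gaps of smaller order than the value function [10], [11]. The aggregation in [10], [11] coarsens the state space but keeps its dimension. We know of no earlier bound on the cost of discarding the request sizes that is uniform in the size of the system.

This paper makes three contributions.

- We give a dynamic program in the load and the traffic state alone, and show that its solution is monotone in the load. It also resamples the released resources, but it ties the departure rate to the load.
- We prove that the resulting thresholds lose at most $C\,p\mu\mathsf R/m$ per unit time in the exact system. For a fixed size distribution, this is a bounded number of offloads per service time, however large the server is. No scaling regime or smoothness is assumed.
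- We construct Poisson instances with $\mathsf R/m\to\infty$ in which every stationary policy based on the load and the number of requests loses a constant multiple of $p\mu\mathsf R/m$.

Sec. II describes the model and Sec. III the reduced dynamic program. Sec. IV states the two bounds, and Sec. V discusses their scope. The proofs are in the appendices.

## II. Model and Problem Formulation

### A. System model

*1) Edge server.* An accepted request occupies $R\in\{1,\dots,\mathsf R\}$ units of CPU until it completes. Sizes are i.i.d. with probability mass function $P$ and mean $m$, and are revealed only after acceptance. The *configuration* $\xi_t$ is the multiset of sizes in service. It has $X_t$ elements, and their sum is the load $L_t$. The server has capacity $\mathsf L\ge\mathsf R$, and it may accept a request only when $L_t\le\mathsf L-\mathsf R$.

At load $\ell>0$, each request completes at rate $\mu\gamma(\ell)$, where $\gamma(\ell)=\sigma(\ell)/\ell$. The function $\sigma$ is concave and nondecreasing on $\{0,\dots,\mathsf L\}$, with $\sigma(0)=0$ and $\sigma(1)=1$. Thus $0<\gamma\le1$, and we set $\gamma(0)=1$.

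If $\sigma(\ell)=\ell$, requests do not slow each other down. If $\sigma(\ell)=\min\{\ell,\ell_0\}$, the CPU is time-shared above load $\ell_0$. When all sizes equal $r$ and $\ell_0=kr$, this gives the dynamics of a $k$-core queue.

*2) Traffic model.* The traffic state $M_t\in\{1,\dots,\mathsf M\}$ is an exogenous irreducible Markov chain with generator $G$, and the controller observes it. In state $j$, requests arrive as a Poisson process of rate $\lambda_j\ge0$. The state can encode the number of users and their individual rates, as in the scenarios of [1]. Poisson traffic is the case $\mathsf M=1$.

*3) Cost and the optimization framework.* Each offloaded request costs $p>0$. Running at load $\ell$ costs $c(\ell)$ per unit time, where $c$ is convex and nondecreasing. Let $J(\pi)$ be the long-run average cost of a policy $\pi$. Let $J^*$ be its infimum over all nonanticipating policies that observe $(M_t,\xi_t)$.

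A stationary policy is an acceptance probability $a=a(j,\xi)$. The state space is finite and the empty configuration is always reachable. Hence every stationary policy has a unique stationary law, and some stationary policy attains $J^*$ [12]. Writing $\mathbb E$ for the stationary expectation,
$$J(\pi)=\mathbb E\big[c(L)+p\lambda_M(1-a)\big].$$

### B. Solution framework

For fixed $\mathsf R$ and fully supported $P$, the exact MDP has on the order of $\mathsf M\,\mathsf L^{\mathsf R}$ states. We compare it with a system in which departures occur at rate $\mu\sigma(\ell)/m$ and each one releases an independent sample from $P$. In every state, both systems release resources at the same mean rate $\mu\sigma(\ell)$.

**Remark 1.** It matters that this departure rate depends on the load. In the resampled model of [1], it depends on the number of requests $x$. Suppose that $P$ is nondegenerate, and consider a threshold policy whose threshold at $x=0$ is $\tau\le\mathsf L-\mathsf R$. From $(0,\ell)$ with $\ell\le\tau$, that model can accept the largest size and release the smallest, reaching $(0,\ell')$ with $\ell'>\ell$. It therefore almost surely reaches a state with $x=0$ and $\ell>\tau$, after which nothing is accepted or released.

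## III. Dynamic Programming on the CPU Load Alone

In this section and in Appendices A–C, we choose the units of time and cost so that $\mu=1$ and $p=m$. One unit of cost rate then equals $p\mu/m$ in the original units. We extend $\sigma$ to $\mathbb Z$ by keeping it constant below $0$ and above $\mathsf L$.

For a function $f(j,\ell)$ with $\ell\in\mathbb Z$, the matrix $G$ acts on $j$, which we often suppress. Put $\bar f=\min\{f,1\}$ and $\kappa(s)=\mathbb P(R>s)/m$, so that $\sum_{s\ge0}\kappa(s)=1$. Define
$$\nabla f(\ell)=f(\ell+1)-f(\ell),\qquad D^\pm f(\ell)=\sum_rP(r)\,[f(\ell\pm r)-f(\ell)],$$
$$Kf(\ell)=\sum_{s\ge0}\kappa(s)\,[f(\ell-s)-f(\ell)],\qquad \mathcal Nf=Gf+\lambda_jD^+\bar f+\frac{\sigma}{m}D^-f .$$

Let $\nu=2+\mathsf L+\max_j(\lambda_j+|G_{jj}|)$. For $0\le\ell<\mathsf L$, set
$$Tf=\min\Big\{2,\ f+\frac1\nu\big(\nabla c+\mathcal Nf+Kf-f\,\nabla\sigma\big)\Big\}.\tag{1}$$
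Set $Tf(j,\ell)=Tf(j,0)$ for $\ell<0$ and $Tf(j,\ell)=2$ for $\ell\ge\mathsf L$.

This is a value iteration for the marginal cost of one unit of load, in units where offloading costs $1$. The term $Kf$ preserves monotonicity, and the cap at $2$ removes any dependence on the steepness of $c$. There are $\mathsf M\mathsf L$ unknowns.

**Proposition 1.** *Starting from the constant function $2$, the iterates of $T$ decrease to a fixed point $u$ with values in $[0,2]$. The function $u$ is nondecreasing in $\ell$, and $u(j',\ell)\le u(j,\ell)+1$ for all $j,j',\ell$.*

*Proof.* See Appendix A. ∎

Define the thresholds
$$\theta_j=\inf\{\ell\in\mathbb Z:u(j,\ell)\ge1\}\in\{-\infty,1,\dots,\mathsf L\},\qquad\theta^*=\max\{0,\theta_1,\dots,\theta_{\mathsf M}\}.$$
The policy $\pi_\theta$ accepts a request if and only if
$$L+2\mathsf R\le\theta_M .\tag{2}$$
It respects the capacity constraint, and $L\le\theta^*$ under its stationary law.

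Write $u^+=u-\bar u$. Let $V,U,W$ vanish at $\ell=0$ and satisfy $\nabla V=u$, $\nabla U=\bar u$ and $\nabla W=u^+$. Thus $V=U+W$. Put
$$H=GV+\lambda_jD^+U+\frac\sigma mD^-V,\qquad \eta_j=c(0)+H(j,0).$$
The next result says that $V$ nearly solves an average-cost equation, and that shifting its argument does little harm.

**Proposition 2.**

*(a) The functions $\mathcal Nu$, $\mathcal N\bar u$ and $\nabla H$ are at most $4$ everywhere.*

*(b) We have $c(\ell)+H(j,\ell)\ge\eta_j$ for $0\le\ell\le\mathsf L$, and $c(\ell)+H(j,\ell)\le\eta_j+2\mathsf R$ for $0\le\ell\le\theta^*$.*

*Proof.* See Appendix B. ∎

## IV. Performance of Load Thresholds

### A. A uniform bound on the loss

Let $\eta=\mathbb E[\eta_M]$. This number does not depend on the policy, because the traffic is exogenous.

**Theorem 1.** *There is an absolute constant $C$ such that, for every system described in Sec. II,*
$$J(\pi_\theta)-J^*\le C\,p\mu\,\frac{\mathsf R}{m}.$$
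*In the units of Sec. III, we also have $|J^*-\eta|\le C\mathsf R$.*

*Proof.* See Appendix C. ∎

For Poisson traffic, $\pi_\theta$ is a single static threshold on the load. Letting the threshold depend on the number of requests, or on all their sizes, gains at most the stated amount.

**Remark 2.** The true departure rate of a given size typically differs from its resampled value by order $\sqrt L$, so the two generators are not close. Because their mean release rates agree, however, the difference acts only on the curvature of a test function. We bound the mismatch under every policy, and then use stationarity to bound the mean-square curvature. The factors of $\sqrt L$ in these two bounds cancel.

Several of the tools are classical. Generator comparison for control is developed in [8]–[11]. Averaging shifted solutions follows Krylov [13]. The curvature bound is modelled on the Caccioppoli inequality, and (11) below is an inf-convolution.

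### B. A matching lower bound

Call a stationary randomized policy *aggregate* if its acceptance probability depends only on $(X,L)$. For Poisson traffic, this class contains all hard and soft threshold vectors of the kind used in [1], subject to the capacity constraint.

**Theorem 2.** *There are a constant $c_0>0$ and a sequence of systems with Poisson traffic, three request sizes, $\sigma(\ell)=\ell$ and $\mathsf R/m\to\infty$, in which every aggregate policy $\pi$ satisfies*
$$J(\pi)-J^*\ge c_0\,p\mu\,\frac{\mathsf R}{m}.$$

*Proof.* See Appendix D. ∎

In these systems, one very large request and two requests of about half its size can produce the same value of $(X,L)$. The second configuration begins to drain sooner, so the two call for different actions. The main step is to show that no policy can steer $X$ so as to tell them apart cheaply.

## V. Conclusion and Limitations

The worst-case price of forgetting the request sizes is of order $p\mu\mathsf R/m$ per unit time. It depends on the size distribution only through the ratio of the largest size to the mean, and it does not grow with the server or the traffic. Thresholds computed from a dynamic program with $\mathsf M\mathsf L$ unknowns attain this order.

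The model differs from that of [1] in several ways. We use average cost, a constant offloading penalty and a convex running cost. Congestion acts through the load, and there is no separate limit on the number of requests. Our proof does not cover such a limit, a first-come-first-served buffer with unequal sizes, or discounting.

We also assume that the parameters are known and that the traffic state is observed. The constant $C$ has not been optimized, so the bound is mainly informative for servers that can hold many of the largest requests.

## Appendix A: Proof of Proposition 1

For any $F$, telescoping gives $D^-F(\ell+1)=-m(\nabla F+K\nabla F)(\ell)$. Hence
$$\nabla\Big(\frac\sigma mD^-F\Big)=\frac\sigma mD^-\nabla F-\nabla\sigma\,(\nabla F+K\nabla F).\tag{3}$$
We also use $0\le\nabla\sigma\le1$ and $\sigma/m\le\mathsf L$.

*Convergence.* By the choice of $\nu$, the right side of (1) is nondecreasing in every value of $f$. So $T$ preserves order. Since $T2\le2$ and $T0\ge0$, the iterates $u_n=T^n2$ decrease to a limit $u$ with values in $[0,2]$. By continuity, $u=Tu$.

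*Monotonicity.* Suppose that $f\ge0$ and $w=\nabla f\ge0$. For $0\le\ell\le\mathsf L-2$, equation (3) gives
$$\begin{aligned}\nabla\big(\nabla c+\mathcal Nf+Kf-f\nabla\sigma\big)={}&\nabla^2c-f(\ell+1)\nabla^2\sigma+(1-\nabla\sigma)(w+Kw)\\&+Gw+\lambda_jD^+\nabla\bar f+\frac\sigma mD^-w-(1+\nabla\sigma)w.\end{aligned}$$
The first line on the right is nonnegative, because $c$ is convex, $\sigma$ is concave, and $w+Kw$ is an average of values of $w$. The second line is at least $-\nu w$, because $0\le\nabla\bar f\le w$. Together with the boundary conventions, this shows that $Tf$ is nondecreasing in $\ell$. By induction, so are all $u_n$ and $u$.

*Dependence on $j$.* Let $T_0$ be the operator (1) with the same $\nu$ and with the arrival term deleted. The function $v_n=T_0^n2$ is nonnegative and does not depend on $j$. We claim that $v_n\le u_n\le v_n+1$. This is clear for $n=0$. If it holds for $n$, then
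$$T_0v_n\le T_0u_n\le Tu_n\le T(v_n+1)\le T_0v_n+1.$$
The second inequality uses $D^+\bar u_n\ge0$. The last uses $\min\{v_n+1,1\}\equiv1$ and $\nabla\sigma\ge0$. This proves the claim, and letting $n\to\infty$ gives $u(j',\ell)\le u(j,\ell)+1$. ∎

## Appendix B: Proof of Proposition 2

For $0\le\ell<\mathsf L$, put $\Delta=\nabla c+\mathcal Nu+Ku-u\nabla\sigma$. The equation $u=Tu$ says that $\Delta\ge0$, with equality where $u<2$.

(a) Where $u=2$, each term of $\mathcal Nu$ is nonpositive. Where $u<2$ and $\ell\ge0$, we have $\mathcal Nu=u\nabla\sigma-Ku-\nabla c\le4$. For $\ell<0$, we have $u(\cdot,\ell)=u(\cdot,0)$ and $\sigma(\ell)=0$, so monotonicity gives $\mathcal Nu(j,\ell)\le\mathcal Nu(j,0)\le4$.

Next, $\mathcal N\bar u\le0$ where $u\ge1$. Where $u<1$, we have $G\bar u\le Gu$ and $D^-\bar u=D^-u$, so $\mathcal N\bar u\le\mathcal Nu$. Finally, (3) gives
$$\nabla H=\mathcal Nu-\nabla\sigma\,(u+Ku)\le\mathcal Nu .$$

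(b) For $0\le\ell<\mathsf L$, the last identity gives
$$\nabla(c+H)=\Delta-(1+\nabla\sigma)Ku\ge0,$$
which proves the lower bound. If $0\le\ell<\theta^*$, then $u(j,\ell)<1$ for some $j$. By Proposition 1, $u(j',\ell)<2$ for all $j'$, and so $\Delta=0$. The total increase of $c+H$ on $[0,\theta^*]$ is therefore at most
$$2\sum_{\ell}|Ku(\ell)|\le4\sum_ss\,\kappa(s)=\frac2m\sum_rP(r)\,r(r-1)\le2\mathsf R.\qquad∎$$

## Appendix C: Proof of Theorem 1

Fix a stationary policy with acceptance probability $a$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Functions are evaluated at $(M,L)$ unless another argument is shown.

On functions $g(j,\ell)$, the exact generator is $\mathcal A+\mathcal E$, where
$$\mathcal Ag=Gg+\lambda_Ma\,D^+g+\frac{\sigma(L)}mD^-g,\qquad \mathcal Eg=\gamma(L)\Big(\sum_{r_i\in\xi}[g(L-r_i)-g(L)]-\frac LmD^-g\Big).$$
By stationarity, $\mathbb E[\mathcal Ag+\mathcal Eg]=0$. So for every $g$,
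$$J(\pi)=\mathbb E\big[c+\lambda_M(1-a)m+\mathcal Ag\big]+\mathbb E[\mathcal Eg].\tag{4}$$
Two lemmas control the last term. We then apply (4) with two different test functions.

### 1) Fluctuations of the configuration

Put
$$\beta=\frac{\sum_rP(r)r^2}{m\mathsf R}\le1,\qquad B=2+\frac{\beta L}{\mathsf R}.$$

**Lemma 1.** *Suppose that $\sum_rP(r)z(r)=0$ and $|z(r)|\le r/\mathsf R$ for all $r$. Then $Z=\sum_{r_i\in\xi}z(r_i)$ satisfies $\mathbb E[\gamma Z^2/B]\le8$.*

*Proof.* Let $\Phi=Z^2/B-\log(B-1)$ and $q=\sum_rP(r)(r/\mathsf R)^2=\beta m/\mathsf R$.

Since $z$ is centred, an acceptance increases $Z^2/B$ by at most $q/B$ on average. Accepting size $r$ increases $\log(B-1)$ by at least $\beta r/(\mathsf RB)$, whose average is $q/B$. So acceptances contribute a nonpositive drift to $\Phi$.

For departures, write $x_i=r_i/\mathsf R$ and $z_i=z(r_i)$. Since $\beta x_i\le1$ and $\sum_i\beta x_i=B-2$,
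$$\begin{aligned}\sum_i\Big[\frac{(Z-z_i)^2}{B-\beta x_i}-\frac{Z^2}B\Big]&=\frac1B\Big[-2Z^2+\sum_iz_i^2+\sum_i\frac{\beta x_i(Z-z_i)^2}{B-\beta x_i}\Big]\\&\le\frac1B\Big[-2Z^2+\sum_ix_i^2+(|Z|+1)^2\Big],\end{aligned}$$
and
$$\sum_i\log\frac{B-1}{B-1-\beta x_i}\le\sum_i\frac{\beta x_i}{B-1-\beta x_i}\le1.$$

The function $z^\circ(r)=(r/\mathsf R)^2-\beta r/\mathsf R$ also satisfies the hypotheses, and its sum $Z^\circ$ obeys $\sum_ix_i^2=B-2+Z^\circ$. The mean drift of $\Phi$ is zero, so
$$\mathbb E[\gamma Z^2/B]\le\mathbb E\big[\gamma(2|Z|+|Z^\circ|)/B\big]+2.$$

Let $\alpha^2$ be the supremum of the left side over all admissible $z$. It is finite because the state space is finite. Since $\gamma/B\le1/2$, the Cauchy–Schwarz inequality gives $\alpha^2\le3\alpha/\sqrt2+2$. Hence $\alpha^2\le8$. ∎

Now let $g$ be defined for real loads, and suppose that $\hat g(s)=g(M,L-\mathsf Rs)$ has an absolutely continuous derivative. For $0\le x\le1$,
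$$\hat g(x)-\hat g(0)=x\hat g'(0)+\int_0^1(x-s)_+\,\hat g''(s)\,ds.$$
The linear term cancels in $\mathcal Eg$. Therefore $\mathcal Eg=\gamma\int_0^1Z_s\,\hat g''(s)\,ds$, where $Z_s$ is the sum over $\xi$ of
$$z_s(r)=(r/\mathsf R-s)_+-\frac rm\sum_{r'}P(r')(r'/\mathsf R-s)_+ .$$
This function is centred, and both of its terms lie in $[0,r/\mathsf R]$. So Lemma 1 applies to it.

For a nonnegative function $Y$ of the state, write $\|Y\|^2=\mathbb E[\gamma BY^2]$. By Lemma 1 and Cauchy–Schwarz,
$$|\hat g''(s)|\lesssim s^{-3/4}\,Y\ \text{ for a.e. }s\in(0,1]\quad\Longrightarrow\quad\mathbb E|\mathcal Eg|\lesssim\|Y\|.\tag{5}$$

### 2) The curvature bound

Extend $u,\bar u,u^+$ to real loads by $f(y)=f(\lfloor y\rfloor)$. Extend $V,U,W$ by linear interpolation, so that they are the primitives of these step functions. For an integer $e$, define
$$S_eF(j,\ell)=\int_0^12t\,F(j,\ell+e-\mathsf Rt)\,dt.$$
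At integer loads, this is a convex combination, with fixed weights, of the shifts $F(j,\ell+d)$ for integers $e-\mathsf R\le d\le e$. Let $\varphi(t)=t^2\exp(-t)$ for $t>0$, and $\varphi(t)=0$ otherwise.

**Lemma 2.** *Let $(f,F)$ be one of $(u,V)$, $(u,W)$ and $(\bar u,U)$, and let $0\le e\le3\mathsf R$. Then $\mathbb E|\mathcal ES_eF|\lesssim\mathsf R\sqrt{1+\Pi}$, where*
$$\Pi=\mathbb E\Big[\lambda_Ma\int_0^\infty\varphi(t)\,D^+(f-\bar u)(L+e-\mathsf Rt)\,dt\Big]\ge0.$$

*Proof.* Let $\omega$ be the Stieltjes measure of the nondecreasing function $y\mapsto-f(M,L+e-\mathsf Ry)$. Its total mass is at most $2$. Define
$$b=\int_{y>0}y^{3/4}\min\{y,1\}\exp(-2y/3)\,\omega(dy)\lesssim1,$$
$$g(j,\ell)=\int_0^\infty\varphi(t)\big(2-f(j,\ell+e-\mathsf Rt)\big)^2dt.$$

*Step 1: $b$ controls the errors.* Suppose that $\rho$ vanishes on $(-\infty,0]$ and that $|\rho(t)|\lesssim\min\{t,1\}\exp(-2t/3)$ for $t>0$. Since $(y/s)^{3/4}\ge1$ for $y>s$,
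$$\int|\rho(y-s)|\,\omega(dy)\lesssim s^{-3/4}\,b,\qquad0<s\le1.\tag{6}$$

In each of the three cases, the increments of $F'$ lie between zero and those of $f$. So the second derivative of $s\mapsto S_eF(L-\mathsf Rs)$ lies between zero and $\mathsf R$ times the left side of (6), with $\rho(t)=2t\mathbf 1\{0<t<1\}$.

The Stieltjes measure of $y\mapsto(2-f(L+e-\mathsf Ry))^2$ is at most $4\omega$. So $|\hat g''(s)|$ is at most four times the left side of (6), with $\rho=\varphi'$. By (5),
$$\mathbb E|\mathcal ES_eF|\lesssim\mathsf R\|b\|,\qquad\mathbb E|\mathcal Eg|\lesssim\|b\|.\tag{7}$$

*Step 2: squared increments control $b$.* Let $\psi(t)=t^{3/4}\exp(-2t/3)$ and $0<x\le1$. Then
$$\int_0^\infty\psi(t)\,\omega((t,t+x])\,dt=\int_{y>0}\int_{(y-x)_+}^y\psi(t)\,dt\,\omega(dy)\ge\frac{xb}4.$$
For the inequality, keep only the upper half of the inner interval and use $\min\{x,y\}\ge x\min\{y,1\}$. Since $\int_0^\infty\psi^2/\varphi=\int_0^\infty t^{-1/2}\exp(-t/3)\,dt$ is finite, Cauchy–Schwarz gives
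$$\int_0^\infty\varphi(t)\,\omega((t,t+x])^2\,dt\gtrsim x^2b^2.\tag{8}$$

*Step 3: stationarity controls the squared increments.* For an integer $d\le3\mathsf R$, let $f_d(j,\ell)=f(j,\ell+d)$. We have $D^+\bar u\ge0$, $D^-f\le0$ and $\sigma(L+d)-\sigma(L)\le3\mathsf R$. Proposition 2(a) therefore gives
$$\mathcal Af_d\le Q_d:=4+\lambda_Ma\,D^+(f-\bar u)(L+d)+\frac{3\mathsf R}m|D^-f(L+d)|.$$
Here $Q_d\ge0$ and $0\le2-f_d\le2$. Expanding the square and keeping only the squared increments due to departures, we get
$$\mathcal A\big[(2-f_d)^2\big]\ge-4Q_d+\frac{\sigma(L)}m\sum_rP(r)\big(f_d(L)-f_d(L-r)\big)^2.\tag{9}$$

Take $d=\lfloor e-\mathsf Rt\rfloor$ and integrate (9) against $\varphi(t)\,dt$. The left side becomes $\mathcal Ag$. Since $\int\varphi=2$, $\varphi\le1$ and $\int_{\mathbb R}|D^-f(y)|\,dy\le2m$, the integral of $Q_d$ has expectation at most $14+\Pi$.

For a.e. $t$, the difference in (9) equals $\omega((t,t+r/\mathsf R])$. Also,
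$$\frac{\sigma(L)}m\sum_rP(r)(r/\mathsf R)^2=\gamma\,(B-2).$$
Using (8), the identity $\mathbb E[\mathcal Ag]=-\mathbb E[\mathcal Eg]$ and (7), we obtain
$$\mathbb E[\gamma(B-2)b^2]\lesssim1+\Pi+\|b\|.$$
Since $b\lesssim1$, this gives $\|b\|^2\lesssim1+\Pi+\|b\|$, and so $\|b\|\lesssim\sqrt{1+\Pi}$. The first bound in (7) completes the proof. ∎

### 3) A lower bound for every policy

Let $0\le d\le\mathsf R$ and $V_{-d}(j,\ell)=V(j,\ell-d)$. We have $D^+U\le m$, $|D^-V|\le2m$ and $|\sigma(L)-\sigma(L-d)|\le d$. With Proposition 2, these give
$$\begin{aligned}c+\lambda_M(1-a)m+\mathcal AV_{-d}&\ge c(L)+H(L-d)-2d+\lambda_Ma\,D^+W(L-d)\\&\ge\eta_M-6\mathsf R+\lambda_Ma\,D^+W(L-d).\end{aligned}$$
Average over $d$ and apply (4) with $g=S_0V$:
$$J(\pi)\ge\eta-6\mathsf R+\mathbb E[\lambda_Ma\,D^+S_0W]-\mathbb E|\mathcal ES_0V|.$$

The function $D^+W$ is nonnegative and has derivative $D^+u^+\ge0$. Thus
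$$D^+W(L-\mathsf Rt)\ge\mathsf R\int_t^\infty D^+u^+(L-\mathsf Ry)\,dy.$$
Integrating against $2t\,dt$ on $[0,1]$ gives
$$D^+S_0W(L)\ge\mathsf R\int_0^\infty\min\{y,1\}^2\,D^+u^+(L-\mathsf Ry)\,dy.$$
Since $\varphi(y)\le\min\{y,1\}^2$, it follows that $\mathbb E[\lambda_Ma\,D^+S_0W]\ge\mathsf R\Pi$, where $\Pi$ is the quantity in Lemma 2 for $f=u$ and $e=0$. That lemma now yields absolute constants $C_1,C_2$ such that
$$J(\pi)\ge\eta-6\mathsf R+\mathsf R\big(\Pi-C_1\sqrt{1+\Pi}\big)\ge\eta-C_2\mathsf R.\tag{10}$$
In particular, $J^*\ge\eta-C_2\mathsf R$.

### 4) An upper bound for $\pi_\theta$

Now let the policy be $\pi_\theta$. For an integer $0\le e\le\mathsf R$, put
$$g_e(j,\ell)=\min_{e\le d\le e+2\mathsf R}\{V(j,\ell+d)-d\}.\tag{11}$$
As a function of $d$, the term $U(\ell+d)-d$ is nonincreasing, and it is constant once $\ell+d\ge\theta_j$. The term $W(\ell+d)$ is nondecreasing, and it is constant while $\ell+d\le\theta_j$. Both terms are therefore minimized at the feasible $d$ closest to $\theta_j-\ell$, which is $d=e$ if $\theta_j=-\infty$. Hence
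$$g_e(\ell)=U(\ell+e+2\mathsf R)+W(\ell+e)-e-2\mathsf R.\tag{12}$$

Fix $(j,\ell)$ with $0\le\ell\le\theta^*$, and let $d$ be this minimizer. We have $g_e\le V(\cdot,\cdot+d)-d$ everywhere, with equality at $(j,\ell)$. Consequently,
$$Gg_e(j,\ell)\le GV(j,\ell+d),\qquad D^-g_e(j,\ell)\le D^-V(j,\ell+d).$$

We claim also that
$$(1-a)m+a\,D^+g_e(\ell)=D^+U(\ell+d).$$
Note that $D^+U=m$ on $[\theta_j,\infty)$.

- If $a=0$, then (2) implies $\ell+d\ge\theta_j$, and both sides equal $m$.
- If $a=1$, then $\ell+e+\mathsf R\le\theta_j$. So $D^+W(\ell+e)=0$ and $\ell+d=\min\{\theta_j,\ell+e+2\mathsf R\}$. The claim then follows from (12).

Combining these facts with Proposition 2 and $d\le3\mathsf R$ gives
$$c+\lambda_j(1-a)m+\mathcal Ag_e\le c(\ell)+H(\ell+d)+2d\le\eta_j+20\mathsf R.$$

By (12), the function $g=S_{3\mathsf R}U+S_{\mathsf R}W$ is a convex combination of the $g_e$, up to a constant. Apply Lemma 2 to $(\bar u,U)$ with $e=3\mathsf R$, and to $(u,W)$ with $e=\mathsf R$. In the first case, $\Pi=0$ by definition. In the second, $\Pi=0$ because $a=1$ and $t>0$ imply $L+\mathsf R-\mathsf Rt+r<\theta_M$ for every size $r$.

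So $\mathbb E|\mathcal Eg|\lesssim\mathsf R$, and (4) gives $J(\pi_\theta)\le\eta+C_3\mathsf R$ for an absolute constant $C_3$. Together with (10),
$$\eta-C_2\mathsf R\le J^*\le J(\pi_\theta)\le\eta+C_3\mathsf R.$$
Returning to the original units proves the theorem. ∎

## Appendix D: Proof of Theorem 2

For large $n$, take $\lambda=n$, $\mu=p=1$, $\sigma(\ell)=\ell$, $\mathsf L=5n^2$, and
$$P(1)=1-\frac1n,\qquad P(1+n^2)=P(1+2n^2)=\frac1{2n},\qquad c(\ell)=\frac4n(\ell-3n^2)_+.$$
Then $\mathsf R/m\sim4n/3$, so it suffices to prove a gap of order $n$.

Call a request of size $1+in^2$ *large of type* $i$, for $i\in\{1,2\}$. Let $\zeta$ be the multiset of types in service, and let $w$ be their sum. Then $L=X+n^2w$. Acceptance is forbidden if $w\ge3$, and it is allowed if $w\le2$ and $X<n^2$. Under any stationary policy, $\mathbb EX\le n$, and hence
$$J(\pi)/n=\mathbb E[4(w-3)_++1-a]+O(1/n).\tag{13}$$

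### 1) The cost of a wrong decision

In steady state, $\zeta$ takes only the eight values below. Define $h$ and the rule $a^*$ by the table. For $w\le2$, let $Dh(\zeta)$ be the mean change in $h$ when one large request is added.

| $\zeta$ | $\emptyset$ | 1 | 11 | 2 | 12 | 111 | 22 | 112 |
|---|---|---|---|---|---|---|---|---|
| $160\,h$ | 0 | 14 | 63 | 102 | 109 | 97 | 473 | 341 |
| $160\,Dh$ | 58 | 72 | 156 | 189 | – | – | – | – |
| $a^*$ | 1 | 1 | 1 | 0 | 0 | 0 | 0 | 0 |

Direct substitution shows that, in all eight states,
$$4(w-3)_++1-a^*+a^*Dh+\sum_{i\in\zeta}[h(\zeta\setminus i)-h(\zeta)]=\frac{58}{160}.$$
Large requests arrive at rate one, and each departs at rate one. Stationarity of $h(\zeta)$ thus turns (13) into
$$J(\pi)/n=\frac{58}{160}+\mathbb E\big[|a-a^*|\,|Dh-1|\,\mathbf 1\{w\le2\}\big]+O(1/n).$$

Let $\varepsilon=\mathbb E|a-a^*|$. The expectation above lies between $\varepsilon/40$ and $\varepsilon$. The policy that follows $a^*$ whenever capacity allows has $\varepsilon\le\mathbb P(X\ge n^2)\le1/n$. Therefore every stationary policy satisfies
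$$J(\pi)-J^*\ge n\varepsilon/40-O(1).\tag{14}$$

### 2) Aggregate policies make wrong decisions

We show that $\varepsilon$ is bounded away from zero for large $n$, uniformly over aggregate policies. Suppose instead that $\varepsilon\to0$ along a sequence of aggregate policies with $n\to\infty$.

Run the system in steady state on the time interval $[0,9]$. Run a copy from the same initial state that follows $a^*$ without a capacity constraint, using the same arrivals, sizes and service times.

The probability that the original system deviates from $a^*$ on some large request is at most $9\varepsilon$. Its expected number of deviations on all requests is $9n\varepsilon$. So, with probability tending to one, the two systems have the same path $\zeta_t$, and their values of $X_t$ differ by $o(n)$ throughout $[0,9]$.

In the copy, $\zeta_t$ is a Markov chain whose rates do not depend on $n$. The process
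$$\frac{X_t-X_0}n-\int_0^t\Big(a^*(\zeta_s)-\frac{X_s}n\Big)ds$$
is a martingale with variance $O(1/n)$. By Doob's and Grönwall's inequalities, $\sup_{t\le9}|X_t/n-y_t|\to0$ in probability, where
$$\dot y_t=a^*(\zeta_t)-y_t,\qquad y_0=X_0/n.$$

Markov's inequality gives $\mathbb P(X_0\le2n)\ge1/2$. From every initial state, the following event has probability bounded below independently of $n$:
$$\zeta_t=2\text{ on }[1,4],\qquad\zeta_t=11\text{ on }[4.1,6],\qquad\zeta_t=2\text{ on }[6.1,9].$$
On this event, if $y_0\le2$, then
$$y_{4.1}<0.21,\qquad y_6>0.85,\qquad y_{6.1}>0.76,\qquad y_9<0.12.$$

The count $X_t$ changes by one at a time. So there is a $\delta>0$ such that, for large $n$, the following holds with probability at least $\delta$: for every integer $x\in[n/4,3n/4]$, the original system visits and leaves each of the sets
$$\{X=x,\ \zeta=11\}\qquad\text{and}\qquad\{X=x,\ \zeta=2\}.$$
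Each such set is left at rate at most $2n$. Counting the expected number of exits during $[0,9]$ shows that each has stationary probability at least $\delta/(18n)$.

On both sets, $(X,L)=(x,x+2n^2)$. An aggregate policy therefore uses the same acceptance probability on both, whereas $a^*$ is $1$ on the first and $0$ on the second. Summing over $x$ gives
$$\varepsilon\ge\Big(\frac n2-1\Big)\frac{\delta}{18n},$$
which contradicts $\varepsilon\to0$. The theorem now follows from (14). ∎
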